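# Robust Submodular Reassignment and Min-Max Directed Cuts: A Polylogarithmic Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k$ submodular functions on $n$ elements, the submodular reassignment problem of Kakimura, Kamiyama, Kobayashi and Okamoto asks for a set whose total Hamming distance to their $k$ families of minimizers is smallest. Its robust variant minimizes the largest of these distances, and is NP-hard. We give a randomized $O(\log^{24}(kn))$-approximation algorithm for the robust variant that runs in expected polynomial time. More generally, we approximate the min-max $s,t$-cut problem in a directed graph with $m$ arcs and $k$ non-negative cost functions within $O(\log^{23} m\,\log k)$. For both problems, the best earlier ratio known to us in the literature is linear in $k$. The algorithm grows a small part of a deep lift-and-project relaxation adaptively, and an energy argument bounds this part by a polynomial. The degree of the polynomial is a very large absolute constant.

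**Keywords and phrases** Submodular function, Robust optimization, Distributive lattice, Minimum cut, Approximation algorithm

## 1 Introduction

Let $U$ be a set of $n$ elements, and let $f_1,\dots,f_k\colon 2^U\to\mathbb R$, $k\ge2$, be submodular functions given by value oracles. For $X\subseteq U$, put
$$d_i(X):=\min\{|X\triangle Y| \mid Y\in\arg\min f_i\}.$$
We study the *robust submodular reassignment problem*:
$$\underset{X\subseteq U}{\text{minimize}}\qquad \max_{i=1,\dots,k} d_i(X).$$

We treat it as a special case of the *min-max $s,t$-cut problem*. The input of that problem is a directed graph $G=(V,A)$ with $m\ge 2$ arcs, two vertices $s,t$, and costs $c_1,\dots,c_k\colon A\to\mathbb Q_+$. A *cut* is a set $Y\subseteq V$ with $s\in Y$ and $t\notin Y$, and $c_i(Y)$ denotes the $c_i$-cost of the arcs leaving $Y$. The goal is to minimize $\max_i c_i(Y)$.

### 1.1 Motivation

In the model of Kakimura, Kamiyama, Kobayashi and Okamoto [7], workers with synergy effects are split between two tasks before it is known which of $k$ scenarios will occur. If the split is $X$ and scenario $i$ occurs, then $d_i(X)$ workers must be moved to restore optimality. They minimized the average of the $d_i$ by a minimum cut computation. They also showed that minimizing the maximum is NP-hard [7, Section 5.2].

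The maximum is the relevant quantity when only a limited number of workers can be moved at short notice. An optimal solution for the average approximates it within $k$. Threshold rounding of the natural linear program gives the same guarantee, because one threshold decides all workers together and may overload a single scenario. Thus the guarantee deteriorates in proportion to the number of scenarios. We show that this deterioration can be avoided.

### 1.2 Contributions

Our main result is a randomized $O(\log^{23}m\,\log k)$-approximation for the min-max $s,t$-cut problem in directed graphs (Theorem 5.2). Its expected running time is polynomial, with $k$ part of the input. It gives the ratio $O(\log^{24}(kn))$ for robust submodular reassignment (Theorem 5.3). A known hardness result implies that, under a complexity assumption, deterministic algorithms need a polylogarithmic ratio for both problems (Section 6). We have not optimized any exponent, and the algorithm is not practical.

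The rounding is recursive. A fractional cut is approximated by a maximum of functions attached to *centers*. Each function is again a fractional cut, obtained by conditioning on the center, and it matters on only a small share of the arcs. We round these functions independently, which gives exponential tail bounds in every scenario. Providing for all possible conditionings in advance would take quasi-polynomial time.

Two ideas lead to polynomial time.

- We condition on a random member of a large set, rather than on one vertex. Such a center stays useful until the solution changes on many pairs of vertices, and a quadratic potential limits how often that happens.
- A center must be large whenever it is responsible for many arcs. This is difficult to arrange, because the distance that governs directed cuts is very asymmetric. We achieve it by shifting the distance by two Lipschitz functions at each of $O(\log\log m)$ levels. Each level shrinks the working radius by only a constant factor.

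### 1.3 Background and Literature

Kakimura and Schlotter [8] studied exact algorithms for the robust variant, under the name Robust Submodular Minimizer. They showed that it is polynomial for $k\le 2$, and NP-hard both for $k=3$ and for distance bound one. They also proved fixed-parameter tractability in $k$ and the distance together, using multi-budgeted directed cuts [12].

The min-max $s,t$-cut problem is strongly NP-hard for a constant number of scenarios [1]. Kasperski and Zieliński [10] ruled out the ratio $\log^{1-\varepsilon}k$ unless NP has quasi-polynomial algorithms. Charikar, Gupta and Schwartz [3] gave an $O(\sqrt{|V|})$-approximation for the undirected case in which each vertex pays for its incident cut edges; see also [9]. Theorem 5.2 covers that case.

For min-max shortest paths, Li, Xu and Zhang [13] obtained a polylogarithmic ratio in quasi-polynomial time. Their recursive rounding, analyzed by exponential moments, is the closest precedent for our Section 5. Such algorithms cannot always be made polynomial: a recent preprint [16] excludes this, conditionally, for the directed Steiner tree problem.

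We borrow several further ideas. Our local measures are those of Sherali and Adams [15]. Generating only the part of a hierarchy that the rounding reads is an idea of Guruswami and Sinop [6]. Lemma 2.2 is a discrete form of a lemma of Miller, Peng, Vladu and Xu [14]. The averages in Section 3.2 resemble the distance to a measure [4]. Section 4 combines an energy increment, as in weak regularity [5], with the dyadic splitting of the Rademacher–Menshov theorem.

## 2 Preliminaries

### 2.1 Distributive Lattices and Cuts

The minimizers of a submodular function $f$ form a distributive lattice. By Birkhoff's representation theorem, one can compute in polynomial time a directed graph on $U\cup\{s,t\}$ such that $Y\in\arg\min f$ if and only if no arc leaves $Y\cup\{s\}$ [7, Theorem 2.3 and Lemma 3.2]. The network below comes from [7, 8].

▶ **Lemma 2.1.** *Robust submodular reassignment reduces, with no loss in the approximation ratio, to the min-max $s,t$-cut problem with $k$ costs and $O(kn^2)$ arcs.*

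**Proof.** Take the graphs of $f_1,\dots,f_k$ on disjoint copies $U^1,\dots,U^k$ of $U$, sharing $s$ and $t$. Add one more copy $U^*$, and join each of its elements to its copy in every $U^i$ by two opposite arcs. Let $c_i$ be $n$ on the graph of $f_i$, one on the arcs between $U^*$ and $U^i$, and zero elsewhere.

Suppose that a cut $Y$ meets $U^*$ in $X$. Either $Y$ meets $U^i$ in a minimizer of $f_i$, or $c_i(Y)\ge n$. In both cases $c_i(Y)\ge d_i(X)$. Choosing nearest minimizers gives equality for all $i$ at once. ◀

### 2.2 Parameters and Local Measures

Let $\Lambda:=c\lceil\log_2 m\rceil$, where the integer $c$ is a sufficiently large absolute constant. We use
$$\kappa:=\Lambda^{-1},\quad \tau:=\Lambda^{-8},\quad \delta:=\Lambda^{-14},\quad \lambda:=\Lambda^{-23},\quad \rho_\ell:=\Lambda^{-10}/100^{\ell},\quad Q_\ell:=\Lambda^{100^\ell}$$
for $\ell=0,1,2,\dots$. We write $r_+:=\max\{r,0\}$.

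A *local measure* $\mu$ assigns to every set of at most three vertices a non-negative measure on its truth assignments. These measures must agree on common subsets. Hence $\mu(E)$ is defined for every conjunction $E$ of at most three literals, and there is a common total mass $|\mu|$. Put
$$x(u):=\mu(u),\qquad z(u,w):=\mu(u\wedge\neg w),\qquad \alpha(v,u):=\kappa z(v,u)+(1-\kappa)z(u,v).$$
These numbers lie in $[0,|\mu|]$. Both $z$ and $\alpha$ satisfy the directed triangle inequality. Since $x(u)-x(v)=z(u,v)-z(v,u)$, we have
$$|x(u)-x(v)|\le\max\{z(u,v),z(v,u)\}\le\Lambda\,\alpha(v,u), \tag{1}$$
$$(1-\kappa)x(u)-\alpha(v,u)=(1-\kappa)x(v)-z(v,u). \tag{2}$$

We call a function $h$ *Lipschitz* if $h(u)\le h(v)+\alpha(v,u)$ for all $u,v$. The functions $\alpha(w,\cdot)$ and $-\alpha(\cdot,w)$ are Lipschitz. The property is preserved by minima, maxima, convex combinations and adding constants.

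### 2.3 Top Averages and Random Shifts

For a real $q>0$ and a non-negative vector, let $\operatorname{top}_q$ be the average of its $\lceil q\rceil$ largest entries. Missing entries count as zero. The following facts are immediate.

- **(T1)** Fewer than $q$ entries exceed $\operatorname{top}_q$.
- **(T2)** If all entries are at most $b$ and $\operatorname{top}_q>\varepsilon b$, then more than $\varepsilon q$ entries are positive.
- **(T3)** If two vectors with entries in $[0,1]$ differ by at most $e$ outside $N$ coordinates, their top averages differ by at most $e+N/q$.

A *shift* is a random variable $\xi\in\delta\mathbb Z_+$ with $\Pr[\xi\ge j\delta]=(1-\kappa)^j$.

▶ **Lemma 2.2.** *Let $b_1,b_2,\dots$ be finitely many reals, and let $\xi_1,\xi_2,\dots$ be independent shifts. Let $N$ count the values $b_i-\xi_i$ that are within $4\delta$ of the smallest one. Then $\Pr[N>j]\le(5\kappa)^j$ for every integer $j\ge1$.*

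**Proof.** Sort the values, breaking ties by index. Condition on the $(j+1)$-st value, its index, and the set of $j$ indices before it. The shifts of these $j$ indices remain independent. Each is conditioned only on reaching the least value that puts its index ahead, so its excess over that value is again a shift. If $N>j$, all $j$ excesses are at most $4\delta$. Each of these events has probability at most $5\kappa$. ◀

## 3 An Adaptive Relaxation

Until Theorem 5.2, the costs are scaled so that we are looking for a cut $Y$ with $c_i(Y)\le1$ for all $i$.

### 3.1 The Tree and the Convex Program

We maintain a rooted tree. Each node $\nu$ has a local measure $\mu_\nu$, whose values are variables of the program. It also has a set $B_\nu\subseteq A$ that grows over time, a *capacity* $M_\nu$, and a *weight* $\omega_\nu$. The root has $B=A$, $M=m$ and $\omega=1$. We omit $\nu$ when it is clear.

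At nodes of odd depth, all arcs are reversed. For an arc $a$ that is oriented as $(u,w)$ at $\nu$, put $z_\nu(a):=z_\nu(u,w)$. We call the members of $B_\nu$ *points*, and evaluate a function of vertices at a point by using its tail. Different points may have the same tail. For a set $C$ of points, $x(C)$, $z(C,u)$ and $\alpha(C,u)$ denote averages over $C$.

Let $L=L_\nu\ge0$ be the least integer with $Q_L>M_\nu$. Then $100^L\le\Lambda$, so
$$\rho_\ell\ge\Lambda^{-11}\quad\text{and}\quad 17^\ell\delta\le\rho_\ell/2\qquad(0\le\ell\le L). \tag{3}$$
A child $\chi$ of $\nu$, also called a *center*, has a *level* $\ell\in\{1,\dots,L\}$, a non-empty set $C\subseteq B_\nu$, and an offset $b\ge0$. These are fixed when it is created. We set
$$D_\chi(u):=b+\alpha_\nu(C,u),\qquad M_\chi:=10M_\nu/Q_{\ell-1},\qquad \omega_\chi:=\omega_\nu/Q_\ell^{15}.$$
Note that $1\le M_\chi\le M_\nu/\sqrt{Q_{\ell-1}}$ and $\omega_\chi/\omega_\nu\ge(M_\chi/M_\nu)^{3000}$. Thus the depth is at most $\log_2m$, and every weight is at least $m^{-3000}$.

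The constraints are linear.

- **(C1)** Each $\mu_\nu$ is a local measure, and $\sum_{a\in A}c_i(a)z_\nu(a)\le|\mu_\nu|$ for all $i$.
- **(C2)** At the root, $|\mu|=x(s)=1$ and $x(t)=0$.
- **(C3)** For a child $\chi$ of $\nu$ and a conjunction $E$ of at most two literals,
$$\tau\mu_\chi(E)=\frac1{|C|}\sum_{v\in C}\mu_\nu(v\wedge\bar E),$$
where $\bar E$ is obtained by negating each literal of $E$.

In particular,
$$\tau|\mu_\chi|=x_\nu(C)\le|\mu_\nu|,\qquad \tau x_\chi(u)=z_\nu(C,u),\qquad \tau z_\chi(a)\le z_\nu(a). \tag{4}$$
If a cut $Y$ has all costs at most one, the constraints are feasible for every tree. Indeed, take suitable multiples of the point mass at $Y$ for even depths, and at $V\setminus Y$ for odd depths.

The *statistics* of $\nu$ are the values $x(u)$ for $u\in B$, each with *share* $1/M$, and the values $\alpha(v,u)$ for $v,u\in B$, each with share $1/M^2$. The objective is the convex quadratic form
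$$\Phi:=\sum_{\nu}\omega_\nu\sum_{\text{statistics of }\nu}\text{share}\cdot(\text{value})^2 .$$
When a node is deleted, its terms leave $\Phi$, but *its variables and constraints are kept*.

### 3.2 Choosing the Centers

Fix a node. At level $0$ it stores a set $Z\subseteq\mathbb R$, and at level $\ell\ge1$ it stores its centers of that level. The following functions on $B$ are always computed from these stored data, the current $B$, and the current $\mu$.

Let $h_0:=0$ and $g_0(u):=\operatorname{dist}(x(u),Z)-\tau$. For $\ell\ge1$, write $\rho=\rho_\ell$, $q=M/Q_\ell^4$ and $q'=M/Q_\ell^2$, and define
$$\begin{aligned}
g_\ell(u)&:=\min\bigl(\{g_{\ell-1}(u)\}\cup\{D_\chi(u)\mid\chi\text{ has level }\ell\}\bigr),\\
\bar\alpha(v,u)&:=h_{\ell-1}(v)+\alpha(v,u)-h_{\ell-1}(u),\\
\beta(u)&:=\operatorname{top}_q\bigl((2\rho-\bar\alpha(\cdot,u))_+\bigr),\\
h'&:=h_{\ell-1}+8\rho-\beta,\\
\sigma'(v,u)&:=h'(v)+\alpha(v,u)-\min\{h'(u),g_\ell(u)\},\\
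\gamma(v)&:=\operatorname{top}_{q'}\bigl((\rho/2-\sigma'(v,\cdot))_+\bigr),\\
h_\ell&:=h'+\gamma .
\end{aligned}$$
Finally, for $\ell\ge0$, let
$$p_\ell:=\min\{h_\ell,g_\ell\},\qquad \sigma_\ell(v,u):=h_\ell(v)+\alpha(v,u)-p_\ell(u).$$

One may think of each point $v$ as a provisional center with offset $h_\ell(v)$. Then $\sigma_\ell(v,u)$ measures how far $v$ is from being the best center for $u$. The actual centers and the correction $\beta$ leave few pairs for which this gap is small. The correction $\gamma$ turns that into a bound for every $v$.

▶ **Lemma 3.1.** *The functions $h'$ and $h_\ell$ are Lipschitz, and $\bar\alpha,\sigma',\sigma_\ell\ge0$. For $\ell\ge 1$,*
$$h_{\ell-1}+6\rho_\ell\le h'\le h_\ell\le h_{\ell-1}+8.5\rho_\ell .$$
*Consequently, $0\le h_\ell\le9\rho_1$ and $p_L\le p_{\ell-1}+9\rho_\ell$.*

**Proof.** Suppose that $h=h_{\ell-1}$ is Lipschitz. Then $\bar\alpha\ge0$ and $0\le\beta\le2\rho$. The function $h-\beta$ is a minimum of convex combinations of $h$ and the functions $\min\{h,\,h(v)+\alpha(v,\cdot)-2\rho\}$. So $h'$ is Lipschitz, which gives $\sigma'\ge0$ and $0\le\gamma\le\rho/2$.

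Similarly, $h'+\gamma$ is a maximum of convex combinations of $h'$ and functions of the form $\max\{h',\,\text{constant}-\alpha(\cdot,u)\}$. So $h_\ell$ is Lipschitz and $\sigma_\ell\ge0$. The last assertions follow by summing a geometric series and using $g_L\le g_{\ell-1}$. ◀

**Building level $0$.** Call an interval $[j\tau,(j+1)\tau)$, $j\in\mathbb Z$, a *window*. It is *heavy* if it contains $x(u)$ for more than $M/(3\Lambda)$ points $u$. Store the heavy windows, and let $Z$ be their union together with $[2,\infty)$.

**Building level $\ell\ge1$.** Start with no centers of this level. Call $u$ *open* if $g_\ell(u)>h_{\ell-1}(u)+5\rho$, and put $C_v:=\{v'\in B\mid\bar\alpha(v',v)<2\rho\}$. Look for a point $v$ such that $|C_v|\ge q/2$ and at least $q$ open points $u$ have $\bar\alpha(v,u)<3\rho$. Create a center with set $C_v$, whose offset is the average of $h_{\ell-1}$ over $C_v$. Repeat while such a $v$ exists.

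The new center satisfies $D_\chi(u)=h_{\ell-1}(u)+\bar\alpha(C_v,u)$. By the triangle inequality, those open points cease to be open. Hence at most $\min\{m,Q_\ell^4\}$ centers are created, provided that $|B|\le M$.

### 3.3 The Algorithm

The time from one building of a level of a node to the next is an *epoch* of that level. An epoch starts with no marks. A statistic becomes *marked* for the level if it did not exist at the start of the epoch, or if its value at a visit differs by more than $\delta$ from its value at the start. Marks stay until the epoch ends.

Starting with the root alone, we repeat the following *round*.

1. Minimize $\Phi$ subject to all constraints generated so far. If they are infeasible, stop.
2. Visit the root. A *visit* to $\nu$ has three steps.
   - **(a)** At the first visit, build levels $0,\dots,L$ in order. At a later visit, update the marks. If the statistics marked for some level $\ell$ have total share more than $Q_\ell^{-10}$, take the least such $\ell$. Delete the children of levels at least $\ell$ with their subtrees, and build levels $\ell,\dots,L$ again.
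   - **(b)** For every child $\chi$, say of level $\ell$, add to $B_\chi$ all $u\in B_\nu$ with $D_\chi(u)\le p_{\ell-1}(u)+10\rho_\ell$. A new child starts with $B_\chi=\emptyset$.
   - **(c)** Visit the remaining children that existed at the beginning of the round.
3. If no node was created, stop.

Convex quadratic programs can be solved exactly in polynomial time [11]. The offsets do not enter the program, and the functions of Section 3.2 depend on at most $L+2$ of its solutions. Thus a round takes time polynomial in the input size and the number of nodes created so far.

### 3.4 Invariants

Call a node *sound* if $|B|\le M$ at all times and $|\mu|\le3/\tau$ at each of its visits. The root is sound. In this subsection we consider a sound node just after step (a) of a visit. At that moment, the statistics marked for any level $\ell$ have total share at most $Q_\ell^{-10}$.

Fix $\ell\ge1$ and write $Q=Q_\ell$. A point $u$ is *dirty* if $x(u)$ is marked for level $\ell$, or if more than $M/Q^5$ of the statistics $\alpha(u,\cdot)$ and $\alpha(\cdot,u)$ are. The other points are *clean*. At most $M/Q^{10}$ points and $M^2/Q^{10}$ pairs are marked, so there are at most $3M/Q^5$ dirty points.

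▶ **Lemma 3.2.** *Let $u,v$ be clean. Since the start of the current epoch of level $\ell$,*

1. *$D_\chi(u)$ has changed by at most $2\delta$, for every center $\chi$ of level at most $\ell$;*
2. *$h_j(u)$ and $g_j(u)$ have changed by at most $17^j\delta$, for every $j\le\ell$;*
3. *the value $\sigma'(v,u)$ of level $\ell$ has changed by at most $17^\ell\delta$, if $\alpha(v,u)$ is unmarked.*

**Proof.** The stored data of levels $0,\dots,\ell$ do not change during the epoch. A center of level at most $\ell$ has $|C|\ge M/(2Q^4)$. So $\alpha(v',u)$ is marked for at most a $2/Q$ fraction of the points $v'\in C$. Hence $D_\chi(u)$ changes by at most $\delta+6/(\tau Q)\le2\delta$.

We prove the rest by induction on $j$, the case $j=0$ being clear. Let $e:=17^{j-1}\delta$. For a clean point, at most $4M/Q^5$ partners are dirty or form a marked pair with it. These include all new points. By (T3), they affect a top average of level $j$ by at most $4/Q\le\delta$.

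Now follow the definitions of level $j$ on clean points and on unmarked pairs of clean points. The changes are at most $2e$ for $g_j$, $3e$ for $\bar\alpha$, $4e$ for $\beta$, $5e$ for $h'$, $11e$ for $\sigma'$, $12e$ for $\gamma$, and $17e$ for $h_j$. ◀

The next lemma holds for all points, including the dirty ones.

▶ **Lemma 3.3.** *For every $\ell\in\{0,\dots,L\}$ and $v\in B$, at most $M/Q_\ell$ points $u$ satisfy $\sigma_\ell(v,u)<\rho_\ell/8$.*

**Proof.** First let $\ell=0$. Such a point $u$ has $\alpha(v,u)<\rho_0$ and $g_0(u)>-\rho_0$. Thus $|x(u)-x(v)|\le\tau/\Lambda$ by (1), and $\operatorname{dist}(x(u),Z)>\delta$. If $x(u)$ is unmarked, its value at the start of the epoch was outside $Z$ and within $\tau/4$ of the current $x(v)$. Such values lie in at most two windows, neither of them heavy. The count is therefore at most $2M/(3\Lambda)+M/\Lambda^{10}\le M/Q_0$.

Let $\ell\ge1$. We first count the pairs with $\sigma'(v,u)<\rho$ at the start of the epoch. Such a pair satisfies
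$$\bar\alpha(v,u)-\beta(v)+\beta(u)<\rho\quad\text{and}\quad g_\ell(u)>h'(u)-\rho\ge h_{\ell-1}(u)+5\rho,$$
where the second statement uses Lemma 3.1. In particular, $u$ is still open.

- If $\beta(v)\le\rho$, then $2\rho-\bar\alpha(v,u)>\beta(u)$. By (T1), each $u$ has fewer than $q$ such partners $v$.
- If $\beta(v)>\rho$, then $|C_v|>q/2$ by (T2). Also $\bar\alpha(v,u)<3\rho$. Since the building has stopped, each such $v$ has fewer than $q$ partners $u$.

This gives at most $2Mq$ pairs.

By Lemma 3.2 and (3), a pair that now has $\sigma'(v,u)<\rho/2$ is one of these, or is marked, or contains a dirty point. The number of such pairs is at most $2Mq+7M^2/Q^5\le3Mq$. By (T2), at most $12Mq/q'=12q'$ points $u$ therefore have $\gamma(u)>\rho/8$.

Finally, $\sigma_\ell(v,u)\ge\sigma'(v,u)+\gamma(v)-\gamma(u)$. If $\sigma_\ell(v,u)<\rho/8$ and $\gamma(u)\le\rho/8$, it follows that $\rho/2-\sigma'(v,u)>\gamma(v)$. By (T1), this holds for fewer than $q'$ points $u$. The total is at most $13q'\le M/Q$. ◀

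▶ **Lemma 3.4.** *Every node is sound.*

**Proof.** Let $\chi$ be a child of level $\ell$ of a sound node. It lives for one epoch of that level.

When $\chi$ is created, it closes some open point $u$. This point has $g_0(u)>0$, so $x(u)<2$. It also has $\alpha(C,u)\le h_{\ell-1}(u)+5\rho_\ell\le\rho_0$. By (1), $x(C)\le2+\tau$. As in Lemma 3.2(1), $x(C)$ changes by at most $2\delta$ while $\chi$ survives. Thus $|\mu_\chi|\le3/\tau$ at its visits, by (4).

The set of dirty points only grows during the epoch, so at most $3M/Q_\ell^5\le M/Q_{\ell-1}$ points are dirty when added to $B_\chi$. Suppose that $u$ is clean when added. By Lemma 3.2 and (3), at the start of the epoch we had
$$\frac1{|C|}\sum_{v\in C}\sigma_{\ell-1}(v,u)=D_\chi(u)-p_{\ell-1}(u)\le11\rho_\ell .$$
The summands are non-negative. Hence at least $|C|/9$ of them were below $12.5\rho_\ell=\rho_{\ell-1}/8$. By Lemma 3.3 and double counting, there are at most $9M/Q_{\ell-1}$ such points $u$. Thus $|B_\chi|\le M_\chi$. ◀

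▶ **Lemma 3.5.** *After step (b), let $u\in B$ satisfy $\operatorname{dist}(x(u),Z)\ge2\tau$. Then the node has a center, and $D^*:=\min_\chi D_\chi(u)\le\rho_0$. Moreover, $u\in B_\chi$ whenever $D_\chi(u)\le D^*+\Lambda^{-11}$.*

**Proof.** Since $M/Q_L<1$, Lemma 3.3 gives $\sigma_L(u,u)>0$. Hence
$$p_L(u)=g_L(u)<h_L(u)\le\rho_0<\tau\le g_0(u).$$
So $g_L(u)$ is attained by a center, and $D^*=p_L(u)\le\rho_0$. If $\chi$ has level $\ell$ and $D_\chi(u)\le D^*+\Lambda^{-11}$, then Lemma 3.1 and (3) give $D_\chi(u)\le p_{\ell-1}(u)+10\rho_\ell$. Step (b) has therefore added $u$ to $B_\chi$. ◀

## 4 Bounding the Number of Rounds

Consider the first $R\le2m^{3000}$ rounds, and assume that their programs are feasible. Let $\Phi_r$ and $y_r$ be the objective and the solution in round $r$. Let $W$ be the total weight of all nodes created in these rounds, together with the root. Let $W_r$ be the weight of the nodes deleted in round $r$.

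▶ **Lemma 4.1.** *We have $0\le\Phi_r(y_r)\le4$. For $r<r'$,*
$$\Phi_r(y_{r'}-y_r)\le\Phi_{r'}(y_{r'})-\Phi_r(y_r)+36\tau^{-4}\sum_{j=r}^{r'}W_j .$$

**Proof.** At any moment, the children of $\nu$ have total weight at most $\omega_\nu\sum_{\ell\ge1}Q_\ell^{-11}\le\omega_\nu\tau^2/2$. At a feasible solution, the terms of $\nu$ sum to at most $2\omega_\nu|\mu_\nu|^2$. By (4) and induction from the leaves, the terms of the whole subtree of $\nu$ sum to at most $4\omega_\nu|\mu_\nu|^2$. For the root, this is the first claim.

No constraint is ever removed, so $y_{r'}$ is feasible in round $r$. The optimality of $y_r$ over a convex set gives
$$\Phi_r(y_{r'})\ge\Phi_r(y_r)+\Phi_r(y_{r'}-y_r).$$
We bound the left-hand side from above. The nodes that are visited in round $r'$ contribute at most $\Phi_{r'}(y_{r'})$. The other nodes of $\Phi_r$ form subtrees, each rooted at a node $\chi$ whose parent is visited in round $r'$. Such a $\chi$ is deleted in one of the rounds $r,\dots,r'$. Lemma 3.4 and (4) give $|\mu_\chi|\le3/\tau^2$ at $y_{r'}$. Its subtree thus contributes at most $36\tau^{-4}\omega_\chi$. ◀

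▶ **Lemma 4.2.** $W\le2$.

**Proof.** Call a mark *paid* if its statistic occurs in the objective of the round in which the epoch began. A statistic occurs in the objective from the round after it is introduced. So it receives at most two unpaid marks per level, and the unpaid marks of one level of a node have total share at most $4$. Let $N_{\nu,\ell}$ be the total share of the paid marks of level $\ell$ at $\nu$, over all epochs. This includes the marks set at the visit that ends an epoch.

Fix $\ell$. A paid mark gives an interval of rounds over which its statistic changes by more than $\delta$, and throughout which it occurs in the objective. For one statistic, these intervals have disjoint interiors.

Let $J:=\lfloor\log_2R\rfloor+1\le\Lambda$. Split each interval into at most $2J$ dyadic intervals, that is, intervals of the form $[i2^j,(i+1)2^j]$. The Cauchy–Schwarz inequality gives
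$$\delta^2\sum_\nu\omega_\nu N_{\nu,\ell}\le2J\sum_{\text{dyadic }[r,r']\subseteq[1,R]}\Phi_r(y_{r'}-y_r)\le2J^2\,(4+72\tau^{-4}W).$$
For the last step, sum Lemma 4.1 over the dyadic intervals of each length. The objective values telescope, and each $W_j$ appears at most twice. Since $W\ge1$, we obtain $\sum_\nu\omega_\nu N_{\nu,\ell}\le\Lambda^{63}W$.

After its first building, level $\ell$ of $\nu$ is built again only when some level $j\le\ell$ has collected marks of share more than $Q_j^{-10}$. It is therefore built at most $Q_\ell^{10}\sum_{j=0}^{L_\nu}(5+N_{\nu,j})$ times. Each building creates weight at most $\omega_\nu Q_\ell^{-11}$. There are at most $\Lambda$ levels, so
$$W\le1+\Bigl(\sum_{\ell\ge1}Q_\ell^{-1}\Bigr)\Lambda\,(5+\Lambda^{63})\,W\le1+W/2,$$
because $Q_1=\Lambda^{100}$. ◀

Every round but the last creates a node, and every node has weight at least $m^{-3000}$. Lemma 4.2 thus bounds both the number of nodes and the number of rounds by $2m^{3000}$. If a round creates no node, it visits every node of the final tree. We have proved the following.

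▶ **Theorem 4.3.** *The algorithm stops in polynomial time. Either it certifies that no cut has all costs at most one, or it returns a tree and a solution of (C1)–(C3) such that every node satisfies $|\mu|\le3/\tau$ and the conclusion of Lemma 3.5.* ◀

## 5 Rounding

Fix the tree and the solution from Theorem 4.3. Let $F\colon V\to\mathbb Q$. For an arc $a$ oriented as $(u,w)$ at the node under consideration, put $\nabla F(a):=(F(u)-F(w))_+$. For $S\subseteq A$, let $c_i(F,S)$ be the $c_i$-cost of the arcs $a\in S$ with $\nabla F(a)>0$.

▶ **Lemma 5.1.** *Let $\nu$ be a node, and let $S\subseteq B_\nu$ consist of arcs whose tails $u$ have $x(u)\le1$. In expected polynomial time, we can sample $F\colon V\to\mathbb Q$ such that $|F-x|\le\Lambda^{-6}$ always holds on $V$, and*
$$\mathbb E\bigl[\nabla F(a)\,e^{\lambda c_i(F,S)}\bigr]\le2z(a)\qquad\text{for all }a\in S\text{ and all }i. \tag{5}$$

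**Proof.** We use induction from the leaves. Suppose that all children satisfy (5) with a factor $\Gamma\in[1,2]$ in place of $2$; for a leaf, take $\Gamma=1$. We prove it for $\nu$ with the factor $(1+O(\kappa))\Gamma$, where the hidden constant does not depend on $c$. This suffices, since the depth is at most $\log_2m\le\Lambda/c$.

*Construction.* Call an arc $a=(u,w)\in S$ *long* if $z(a)\ge\tau/2$. Otherwise call it *flat* if $\operatorname{dist}(x(u),Z)<2\tau$, and *regular* if not.

Draw independent shifts $\xi_\chi$ for the children, conditioned on all being less than $\Lambda^2\delta=\Lambda^{-12}$. There are at most $Lm$ children, so this event has probability at least $1-Lme^{-\Lambda}\ge1-\kappa$. Let $S_\chi$ consist of the regular arcs $(u,w)$ with
$$D_\chi(u)-\xi_\chi\le\min_{\chi'}\bigl(D_{\chi'}(u)-\xi_{\chi'}\bigr)+4\delta .$$
By Lemma 3.5, $S_\chi\subseteq B_\chi$, and its arcs have $\alpha(C,u)\le2\rho_0$. By (1) and (4),
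$$\tau x_\chi(w)=z(C,w)\le z(C,u)+z(u,w)\le\tau .$$
As $w$ is the tail at $\chi$, we may apply the induction hypothesis to $(\chi,S_\chi)$. Do so independently for all children, obtaining functions $F_\chi$. With independent uniform $\theta_\chi\in[0,1)$, put
$$\hat F_\chi:=\delta\lfloor\tau F_\chi/\delta+\theta_\chi\rfloor,\qquad H_\chi:=(1-\kappa)x(C)-b+\xi_\chi-\hat F_\chi,$$
where $C$ and $b$ belong to $\chi$. Then $|\hat F_\chi-z(C,\cdot)|\le2\delta$. By (2),
$$\bigl|H_\chi-\bigl((1-\kappa)x-D_\chi+\xi_\chi\bigr)\bigr|\le2\delta\quad\text{on }V. \tag{6}$$
Define
$$H:=\frac{1}{1-\kappa}\max\Bigl\{(1-\kappa)x-2\rho_0,\ \max_\chi H_\chi\Bigr\}.$$
Since $D_\chi\ge0$, we have $|H-x|\le3\rho_0$.

Let $Z^+$ be the $3\tau$-neighborhood of the stored heavy windows. There are fewer than $3\Lambda$ of them, so $Z^+$ has length at most $21\Lambda\tau$. Let $\varphi(r)$ be $r$ minus the length of $Z^+\cap(-\infty,r]$, and output $F:=\varphi\circ H$. Then $|F-x|\le21\Lambda\tau+3\rho_0\le\Lambda^{-6}$.

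Each node is called once. Each $\theta_\chi$ matters only through which of at most $|V|+1$ rational intervals contains it. Hence the sampling takes expected polynomial time.

*The three kinds of arcs.* The function $\varphi$ is non-decreasing and has slope at most one.

For a flat arc, $x(u)\le1$ implies that $x(u)$ is within $2\tau$ of a heavy window. So $\varphi$ is constant on $[x(u)-\tau,x(u)+\tau]$. As $H(u)\le x(u)+\tau$ and $H(w)\ge x(u)-\tau$, we get $\nabla F(a)=0$.

For a long arc, $\nabla F(a)\le z(a)+6\rho_0\le(1+\kappa)z(a)$. By (C1), the long arcs have total $c_i$-cost at most $6/\tau^2\le\kappa/\lambda$.

For a regular arc, Lemma 3.5 and (6) show that the maximum defining $H(u)$ is attained by some $H_\chi$, and that $a\in S_\chi$ for this $\chi$. Then $(1-\kappa)(H(u)-H(w))\le\hat F_\chi(w)-\hat F_\chi(u)$. Therefore
$$\nabla F(a)\le\frac1{1-\kappa}\sum_{\chi:\,a\in S_\chi}\nabla\hat F_\chi(a), \tag{7}$$
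where the right-hand side uses the reversed orientation of the children.

Fix $i$, and write $K_\chi:=\lambda c_i(\hat F_\chi,S_\chi)$. The three cases together give
$$\lambda c_i(F,S)\le\kappa+\sum_\chi K_\chi . \tag{8}$$

*Expectation for fixed shifts.* The function $\hat F_\chi$ decreases along an arc only if $F_\chi$ does. The mean of $\nabla\hat F_\chi$ over $\theta_\chi$ is $\tau\nabla F_\chi$. The induction hypothesis and (4) thus yield
$$\mathbb E[\nabla\hat F_\chi(a)e^{K_\chi}]\le\Gamma\tau z_\chi(a)\le\Gamma z(a)\qquad(a\in S_\chi).$$
A positive value of $\nabla\hat F_\chi$ is at least $\delta$. Using $e^r\le1+re^r$, we obtain
$$\mathbb E[e^{K_\chi}]\le1+\frac{2\lambda}{\delta}\sum_{a'\in S_\chi}c_i(a')z(a').$$
For a regular arc $a$, let $N(a)$ be the number of sets $S_\chi$ that contain it. For other arcs, put $N(a):=1$. The children are independent given the shifts. So (7), (8) and the bound for long arcs give, for every $a\in S$,
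$$\mathbb E\bigl[\nabla F(a)e^{\lambda c_i(F,S)}\mid\xi\bigr]\le(1+O(\kappa))\,\Gamma z(a)\cdot N(a)\exp\Bigl(\frac{2\lambda}{\delta}\sum_{a'\in S}c_i(a')z(a')N(a')\Bigr). \tag{9}$$

*Expectation over the shifts.* By (C1), the coefficients of the $N(a')$ in the exponent sum to at most $6\lambda/(\delta\tau)=6\kappa$. By convexity, the mean of $N(a)\exp(\cdots)$ is at most $\max_{a'}\mathbb E[N(a)e^{6\kappa N(a')}]$.

Put $\bar N:=\max\{N(a),N(a')\}$. For unconditioned shifts, Lemma 2.2 gives $\Pr[\bar N>j]\le2(5\kappa)^j$, and hence $\mathbb E[\bar Ne^{6\kappa\bar N}]=1+O(\kappa)$. The conditioning increases this mean by a factor of at most $1/(1-\kappa)$. Substituting into (9) completes the induction. ◀

▶ **Theorem 5.2.** *The min-max $s,t$-cut problem in a directed graph with $m$ arcs and $k\ge2$ non-negative cost functions has a randomized $O(\log^{23}m\,\log k)$-approximation algorithm with expected polynomial running time.*

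**Proof.** Let $v$ be the minimum cost of a cut under $\sum_ic_i$. If $v=0$, that cut is optimal. Otherwise the optimum lies in $[v/k,v]$. We try $O(\log k)$ guesses, one of which lies between the optimum and twice the optimum. For each guess, divide the costs by it and apply Theorem 4.3. The correct guess is not rejected.

If a tree is returned, apply Lemma 5.1 to its root with $S=A$. Choose $\theta$ uniformly from $[1/4,3/4]$, and let $Y:=\{u\mid F(u)>\theta\}$. By (C2), $Y$ is a cut. Given $F$, an arc $a$ leaves $Y$ with probability at most $2\nabla F(a)$. Also $c_i(Y)\le c_i(F,A)$. Hence
$$\mathbb E[e^{\lambda c_i(Y)}]\le1+2\lambda\sum_{a\in A}c_i(a)\,\mathbb E\bigl[\nabla F(a)e^{\lambda c_i(F,A)}\bigr]\le1+4\lambda\le2 .$$
By Markov's inequality and a union bound, $\max_ic_i(Y)\le\Lambda^{23}\ln(4k)$ with probability at least $1/2$. Repeat the rounding until this holds, and return the best cut over all guesses. ◀

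Together with Lemma 2.1, this gives the result for reassignment.

▶ **Theorem 5.3.** *The robust submodular reassignment problem has a randomized $O(\log^{24}(kn))$-approximation algorithm with expected polynomial running time in the value oracle model.* ◀

## 6 Hardness of Approximation

Lemma 2.1 has a converse, up to a factor of two.

▶ **Proposition 6.1.** *A $\varrho$-approximation for robust submodular reassignment gives a $2\varrho$-approximation for the min-max $s,t$-cut problem with costs in $\{0,1\}$. The reduction uses only directed cut functions.*

**Proof.** Let $U$ consist of $V$ and two elements $a^+,a^-$ for each arc $a$. Let $\mathcal L_0$ consist of the sets that contain $s$, avoid $t$, and treat $a^+$ like the tail of $a$ and $a^-$ like its head. These sets correspond to cuts. For $i\ge1$, let $\mathcal L_i$ consist of the sets that contain $a^-$ whenever they contain $a^+$, for all $a$ with $c_i(a)=1$. Each of these families is non-empty and is defined by implications and fixed elements. It is therefore the family of minimizers of a directed cut function.

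If $X\in\mathcal L_0$ corresponds to a cut $Y$, then $d_i(X)=c_i(Y)$, because the pairs $\{a^+,a^-\}$ are disjoint. So the reassignment optimum is at most the cut optimum. Conversely, a set of objective value $r$ is within distance $r$ of a member of $\mathcal L_0$. By the triangle inequality, the corresponding cut has all costs at most $2r$. ◀

Assume that $\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$. Carlson, Makarychev and Mosenzon [2, Theorem 1.4 and the technical overview] show that no deterministic polynomial-time algorithm then approximates min-max shortest paths within $\log^{2-\varepsilon}N$, where $N$ is the instance size and $\varepsilon>0$ is fixed. Their instances are series-parallel, with costs in $\{0,1\}$. Exchanging series and parallel composition turns their paths into minimal undirected cuts, and each edge can be replaced by two opposite arcs. By Proposition 6.1, the same lower bound holds for both of our problems.

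## 7 Concluding Remarks

Theorem 5.2 allows arbitrary non-negative costs. Theorem 5.3 therefore remains true if the price of moving a worker depends on the worker and on the scenario. In Lemma 2.1, we use these prices on the arcs between $U^*$ and $U^i$, and their sum in place of $n$. In particular, each scenario may have its own budget.

A large gap remains between the exponent $24$ in our ratio and the exponent $2$ in the lower bound. It is also open whether the rounding can be derandomized, and whether a polylogarithmic ratio can be reached with a modest number of maximum flow computations.
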